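\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[The total variation posterior mean at high resolution]{On the high-resolution limit of the total variation posterior mean estimator and the edges it preserves}
\author{Claude}
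\date{Autonomous unpublished manuscript}

\begin{abstract}
The posterior mean under a total variation prior is an alternative to the Rudin--Osher--Fatemi (ROF) estimate that avoids staircasing. We determine all its high-resolution limits for anisotropic total variation denoising on a periodic grid, in every dimension and for every scaling of the two model parameters. There are three nondegenerate regimes. If the noise variance per pixel assumed by the model tends to zero, the limit is the ROF estimate. If it tends to infinity, the limit is a linear filter, as Lassas and Siltanen found in dimension one. If it has a positive finite limit, the posterior mean converges to the solution of a different convex problem, which does not staircase. In this regime a flat edge of large contrast remains a true discontinuity if and only if its normal has a zero coordinate. Thus, in two dimensions, strong horizontal and vertical edges survive and no oblique edge does.
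\end{abstract}
\maketitle

\section{Introduction}

Total variation is used in image denoising because it preserves edges. Given an observed image $x\in\R^n$ and parameters $t,\eps>0$, it leads to a maximum a posteriori (MAP) estimate, which is the ROF estimate \cite{ROF}, and to a posterior mean (PM) estimate:
\begin{align}
u_{MAP}(x,t)&=\argmin_{y\in\R^n}\Big\{\frac1{2t}|x-y|_2^2+\TV(y)\Big\},\\
u_{PM}(x,t,\eps)&=\frac{\int y\,e^{-(|x-y|_2^2/2t+\TV(y))/\eps}\,dy}{\int e^{-(|x-y|_2^2/2t+\TV(y))/\eps}\,dy}.\label{eq:pm}
\end{align}
Here $\TV(y)$ is the sum of $|y_i-y_j|$ over pairs of neighboring pixels. The model assumes noise of variance $t\eps$ at each pixel.

The MAP estimate creates artificial flat regions, an effect called staircasing \cite{Ni}. Louchet and Moisan \cite{LM} showed that the PM estimate does not. They and Gribonval \cite{Gr} also showed that it solves a variational problem with a smooth regularization term. Darbon and Langlois \cite{DL}, whose guiding example is \eqref{eq:pm}, represented that term through the solution of a viscous Hamilton--Jacobi (HJ) equation with initial data $\TV$. Their formula involves the Legendre transform of the logarithm of an $n$-dimensional integral, and it does not show what the term does to an image. In particular, it does not say whether the PM estimate still preserves edges.

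On a fixed grid a jump cannot be distinguished from a steep ramp, so this is a question about increasing resolution. Lassas and Siltanen \cite{LS} posed it in that form. They considered dimension one, with a likelihood that is fixed as the grid is refined. Under the scaling that gives the prior a nontrivial limit, that limit is Gaussian and edges are lost. Their argument uses the independence of the increments of the prior, which fails for images. In this paper we answer the question for the denoising model \eqref{eq:pm} in all dimensions.

The closest further results come from statistical mechanics, where the prior is called the continuous solid-on-solid model. Macroscopic profiles of gradient fields are governed by a surface tension \cite{FS,DGI}, and Sheffield \cite{Sh} developed this theory for general convex potentials. Armstrong and Wu \cite{AW} proved that the scaling limit of the continuous solid-on-solid model on $\Z^d$ is a Gaussian free field. That theorem concerns fluctuations of the prior. The data in \eqref{eq:pm} can push the field to any scale between fluctuations and large deviations, and the fate of an edge depends on the surface tension at infinite slope.

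\subsection{Contributions}
Theorem~\ref{thm:limit} identifies every high-resolution limit of \eqref{eq:pm}, for noiseless or noisy data. Apart from scalings that return the image or its average, there are three cases.
\begin{center}
\begin{tabular}{lll}
limit of $t\eps$ & regularization term & discontinuities\\ \hline
$0$ & total variation & those of the ROF estimate\\
in $(0,\infty)$ & $\int\theta\sigma(Du/\theta)$ & only with normals $\nu$ such that $\nu_1\cdots\nu_d=0$\\
$\infty$ & $\frac a2\int|\nabla u|_2^2$ & none
\end{tabular}
\end{center}
Here $\sigma$ is the surface tension and $\theta$ is a rescaled value of $\eps$. The second row is the case of a sensor with a fixed, correctly modeled noise level per pixel. The third row holds however slowly or quickly $t\eps$ diverges, and it contains the scaling of \cite{LS}.

Theorem~\ref{thm:sigma} shows that $\sigma$ has a Lipschitz gradient, has a quadratic expansion at the origin, and satisfies
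\begin{equation}\label{eq:key}
\sigma(p)=|p|_1-\log\big(1+\min_k|p_k|\big)+O(1).
\end{equation}
Smoothness excludes staircasing (Proposition~\ref{prop:stair}). The logarithm is the entropy gained by spreading an edge over several pixels. It is unbounded exactly in the directions with no zero coordinate, and this leads to the criterion for edges in Theorem~\ref{thm:edges}. Such directions are the only ones when $d=1$, so the survival of edges cannot be seen in dimension one.

Several of our tools are borrowed. The variational limit in the second row follows the method of \cite{FS,DGI,Sh}. The use of a dual free-boundary quantity comes from homogenization \cite{AKM,Da}. We write the Laplace density as a Gaussian mixture \cite{AM}, which turns a gradient field into a random conductance model \cite{BiS,AW}. The log-concavity of that model in logarithmic coordinates is due to Brydges and Spencer \cite{BrS}, and large conductances are also treated by percolation in \cite{AW}. Comparison with averaged translates is used to study jumps in \cite{CL}. For radial integrands, an unbounded deviation from linear growth is known to prevent boundary jumps \cite{BBM}.

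\subsection{Organization}
Section~\ref{sec:back} fixes notation and recalls known facts. Section~\ref{sec:limits} states the limit theorems, and Section~\ref{sec:prop} treats edges and staircasing. The limit theorems are proved in the appendices.

\section{Background}\label{sec:back}

Throughout, $d\ge1$ is fixed, $\T^d=\R^d/\Z^d$, and $|\cdot|_q$ is the $\ell^q$ norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\T^d)$. Constants $c,C>0$ may change from line to line.

\begin{defn}[Grids]
Let $T_N=(\Z/N\Z)^d$ and $Q_N=\{0,\dots,N-1\}^d$ be the periodic and free nearest-neighbor grids, and let $n=N^d$. For an edge $e=(i,i+\mathbf e_k)$ put $\nabla_ey=y_{i+\mathbf e_k}-y_i$. The adjoint of this gradient is $\nabla^*$, and $\TV(y)=\sum_{e\in T_N}|\nabla_ey|$. A vector field $g$ on $[0,1]^d$, possibly constant, is sampled on edges by $g_e=g_k(i/N)$, and a scalar function by $b_e=b(i/N)$.

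We identify $y\in\R^{T_N}$ with a function on $\T^d$ that is constant on pixels, so that $\|y\|^2=|y|_2^2/n$. Averaging over pixels is denoted by $\Pi_N$. An integral whose integrand depends only on gradients is taken with the value at one vertex fixed.
\end{defn}

\begin{defn}[Convex functions of a derivative]
For $u\in BV(\T^d)$ write $Du=\nabla u\,dz+D^su$ and $D^su=\nu_u|D^su|$, where $D^su$ is the singular part. On the jump set, the unit vector $\nu_u$ is normal to that set. Let $\phi$ be convex, with $0\le\phi(p)\le|p|_1$ and $\phi(p)/|p|_1\to1$ at infinity. We define the measure
\[
\phi(Du)=\phi(\nabla u)\,dz+|\nu_u|_1|D^su|.
\]
Let $R(u)$ be its total mass, with $R=\infty$ outside $BV$. Then \cite{DT,AFP}
\[
R(u)=\sup_\tau\Big\{-\langle u,\dv\tau\rangle-\int\phi^*(\tau)\Big\},
\]
where $\tau:\T^d\to(-1,1)^d$ is smooth and $\phi^*$ is the Legendre transform. Thus $R$ is convex and lower semicontinuous on $L^2$, and it does not increase under mollification. Mollification and the minimax theorem \cite[Chapter VI]{ET} give, for $\alpha>0$,
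\begin{equation}\label{eq:dual}
\begin{split}
\min_{u\in L^2}\big\{\tfrac12\|u-f\|^2+\alpha R(u)\big\}
&=\inf_{v\in C^\infty}\big\{\tfrac12\|v-f\|^2+\alpha R(v)\big\}\\
&=\sup_\tau\Big\{-\alpha\langle f,\dv\tau\rangle-\tfrac{\alpha^2}2\|\dv\tau\|^2-\alpha\int\phi^*(\tau)\Big\}.
\end{split}
\end{equation}
\end{defn}

We use the following facts from \cite{DL} (Theorem 3.1 and Propositions 4.2 and 4.4 of the 2020 arXiv version).

\begin{thm}[Darbon--Langlois]\label{thm:DL}
The solution
\[
S_\eps(x,t)=-\eps\log\Big((2\pi t\eps)^{-n/2}\int e^{-(|x-y|_2^2/2t+\TV(y))/\eps}dy\Big)
\]
of the viscous HJ equation satisfies $u_{PM}=x-t\nabla_xS_\eps$, and $\frac12|x|_2^2-tS_\eps$ is convex in $x$. Moreover, $x-u_{PM}$ is the posterior expectation of $t\nabla^*\sign(\nabla y)$, and $\|u_{PM}-u_{MAP}\|^2\le t\eps$.
\end{thm}

\begin{lem}[Flatness]\label{lem:flat}
Let $\psi_L$ be random functions on $Q_L$ with zero spatial average, where $L\to\infty$. Suppose that $L^{-d}\sum_e|\nabla_e\psi_L|$ is bounded in probability, and that $L^{-d}\sum_eg_e\nabla_e\psi_L\to0$ in probability for every continuous $g$. Then $L^{-d-1}\sum_i|\psi_L(i)|\to0$ in probability.
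\end{lem}
\begin{proof}
The functions $\psi_L(\lfloor L\,\cdot\rfloor)/L$ are bounded in probability in $BV((0,1)^d)$, so their laws are tight in $L^1$. Any limit in law has zero average and zero distributional gradient.
\end{proof}

\section{High-resolution limits of the posterior mean estimator}\label{sec:limits}

\subsection{Set-up}
For each $N$ choose data $x_N\in\R^{T_N}$ and parameters $t_N,\eps_N>0$. Put
\[
u_N=u_{PM}(x_N,t_N,\eps_N),\qquad \theta_N=N\eps_N,\qquad \lambda_N=\frac{t_N}{N(1+\theta_N)}.
\]
We make two assumptions.
\begin{enumerate}
\item[(A1)] $x_N\rightharpoonup f$ weakly in $L^2(\T^d)$, and the functions $x_N^2$ are uniformly integrable.
\item[(A2)] $\theta_N\to\theta\in[0,\infty]$ and $\lambda_N\to\lambda\in[0,\infty]$.
\end{enumerate}
Assumption (A1) holds for $x_N=\Pi_Nf$. It holds almost surely if independent centered Gaussian noise of bounded variance is added at each pixel. Every sequence of parameters has a subsequence satisfying (A2). Since $t_N\eps_N=\lambda_N\theta_N(1+\theta_N)$, when $0<\lambda<\infty$ the three rows of the table correspond to $\theta=0$, $0<\theta<\infty$ and $\theta=\infty$.

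\subsection{The effective regularization term}
For $p\in\R^d$ define
\begin{equation}\label{eq:sigma}
Z_L(p)=\int\exp\Big(-\sum_{e\in T_L}|\nabla_e\psi+p_e|\Big)d\psi,\qquad
\sigma(p)=-\lim_{L\to\infty}\frac1{L^d}\log\frac{Z_L(p)}{Z_L(0)}.
\end{equation}

\begin{thm}[The surface tension]\label{thm:sigma}
The limit in \eqref{eq:sigma} exists and has the following properties.
\begin{enumerate}
\item[(i)] (Regularity) $\sigma$ is even and convex, $0\le\sigma(p)\le|p|_1$, and $\nabla\sigma$ is Lipschitz.
\item[(ii)] (Large slopes) Formula \eqref{eq:key} holds uniformly in $p\in\R^d$.
\item[(iii)] (Small slopes) There is $a=a(d)\in(0,\infty)$ such that $\sigma(p)=\frac a2|p|_2^2+o(|p|_2^2)$ as $p\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sigma} for existence, (i) and (ii), and Appendix~\ref{app:linear} for (iii).
\end{proof}

For $0<\theta<\infty$ let $\sigma_\theta(p)=\theta\sigma(p/\theta)$, and let $\sigma_0(p)=|p|_1$. Define
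\[
R_\theta(u)=\int_{\T^d}\sigma_\theta(Du)\quad(0\le\theta<\infty),\qquad R_\infty(u)=\frac a2\int_{\T^d}|\nabla u|_2^2,
\]
with value $\infty$ outside $BV$ and $H^1$, respectively.

\subsection{Convergence to first-order Hamilton--Jacobi formulas}
We normalize the viscous HJ solution by
\[
F_N(x)=\frac{t_N}{n}\big(S_{\eps_N}(x,t_N)-S_{\eps_N}(0,t_N)\big).
\]

\begin{thm}[All high-resolution limits]\label{thm:limit}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] (Nondegenerate scalings) Suppose $0<\lambda<\infty$. Put $\alpha=\lambda(1+\theta)$ if $\theta<\infty$, and $\alpha=\lambda$ if $\theta=\infty$. Then $u_N$ converges strongly in $L^2$ to the unique minimizer in
\begin{equation}\label{eq:limit}
F(f)=\min_{u\in L^2}\Big\{\frac12\|u-f\|^2+\alpha R_\theta(u)\Big\},
\end{equation}
and $F_N(\Pi_Nf)\to F(f)$.
\item[(ii)] (Degenerate scalings) If $\lambda=\infty$, then $u_N\to\int f$ strongly in $L^2$. If $\lambda=0$, then $u_N\rightharpoonup f$ weakly in $L^2$.
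\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:limit} and~\ref{app:linear}.
\end{proof}

\begin{rem}
The function $F/\alpha$ is the Lax--Oleinik formula for the first-order HJ equation on $L^2$, at time $\alpha$ and with initial data $R_\theta$. The effect of the viscosity is therefore to replace the initial data $R_0$ by $R_\theta$. In particular, one regularization term describes the limiting posterior mean at all noise levels. In fixed dimension, Liu \cite{Liu} showed that this is impossible for compactly supported priors other than point masses.
\end{rem}

\begin{example}[A likelihood independent of the resolution]
Let $\gamma=n/(t_N\eps_N)$ be constant, so that the likelihood is $\exp(-\frac\gamma2\|x_N-y\|^2)$. If $0<\lambda<\infty$, then $\theta=\infty$ and $u_N\to(I-\lambda a\Delta)^{-1}f$. The loss of edges found in \cite{LS} therefore occurs in every dimension under this scaling.
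\end{example}

\begin{example}[Dimension one]
For $d=1$, Lemma~\ref{lem:duality} gives $\sigma^*(\tau)=-\log(1-\tau^2)$. Hence $a=1/2$ and
\[
\sigma(p)=\sqrt{1+p^2}-1-\log\frac{1+\sqrt{1+p^2}}2 .
\]
\end{example}

\section{Properties of the limiting estimator}\label{sec:prop}

In this section $\alpha,\theta\in(0,\infty)$ are fixed, and we call the minimizer $u$ in \eqref{eq:limit} the \emph{restoration} of $f$. Lemma~\ref{lem:mix} and Theorem~\ref{thm:limit} imply $\|u\|_\infty\le\|f\|_\infty$.

\subsection{Edges}
Call a unit vector $\nu$ \emph{aligned} if $\nu_1\cdots\nu_d=0$, and \emph{oblique} otherwise.

\begin{thm}[Which edges survive]\label{thm:edges}\leavevmode
\begin{enumerate}
\item[(i)] (Oblique edges) If $f\in L^\infty$, then $\nu_u$ is aligned $|D^su|$-almost everywhere. In particular, $u$ has no jump across a surface with oblique normal, and $u\in W^{1,1}$ if $d=1$.
\item[(ii)] (Aligned edges) Let an open ball $B$ be cut into halves $B^\pm$ by a disc $\Gamma$ with aligned normal. Let $f_0\in BV\cap L^\infty$ equal the constants $c^\pm$ on $B^\pm$. For $A>0$, let $u^\pm$ be the traces on $\Gamma$ of the restoration of $Af_0$. Then, for every compact $\Gamma'\subset\Gamma$,
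\[
\int_{\Gamma'}|u^\pm-Ac^\pm|^2\,d\mathcal H^{d-1}\le C(1+A),
\]
with $C$ independent of $A$. Hence, if $c^+\ne c^-$, the restoration jumps across $\Gamma$ for all large $A$, and its jump has relative error $O(A^{-1/2})$ in $L^2(\Gamma')$.
\end{enumerate}
\end{thm}

\begin{proof}
Proof of (i): Let $\rho_s$ be the probability density on $\R^d$ proportional to $e^{-|z|_2/s}$, and let $u_s=\rho_s*u$. By Jensen's inequality,
\[
G_s=\rho_s*\sigma_\theta(Du)-\sigma_\theta(\nabla u_s)\ge0 .
\]
Since $u$ is a minimizer and $u,f$ are bounded,
\begin{equation}\label{eq:gap}
\alpha\int G_s=\alpha\big(R_\theta(u)-R_\theta(u_s)\big)\le\tfrac12\|u_s-f\|^2-\tfrac12\|u-f\|^2\le C\|u_s-u\|_{L^1}\le Cs .
\end{equation}
On the other hand, $\rho_s*\sigma_0(Du)\ge|\nabla u_s|_1$. Formula \eqref{eq:key} and concavity of the logarithm therefore give
\begin{equation}\label{eq:gaplow}
G_s\ge\theta\log\frac{\theta+\min_k|\partial_ku_s|}{\theta+\rho_s*|\nabla u|_2}-C\theta .
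\end{equation}

Suppose that $\nu_u$ is oblique on a set of positive $|D^su|$-measure. For a point $z$ of this set, consider the measure
\[
\mu_z=(1+|\nabla u|_2)\,dz'+|\nu_u-\nu_u(z)|_2\,|D^su| .
\]
By the Besicovitch differentiation theorem, for $|D^su|$-almost every such $z$ we have $\mu_z(B_r(z))=o(|D^su|(B_r(z)))$ as $r\to0$. Write $\rho_s$ as a mixture of indicators of balls, and note that radii bounded away from zero contribute $o(1)$. We obtain
\[
1\le\rho_s*\mu_z(z)=o(M_s),\qquad M_s=\rho_s*|D^su|(z).
\]
A translation by at most $s$ changes $\rho_s$ by a factor between $1/3$ and $3$. Hence, for small $s$ and uniformly on $B_s(z)$,
\[
\min_k|\partial_ku_s|\ge c(z)M_s,\qquad \theta+\rho_s*|\nabla u|_2=o(M_s).
\]
By \eqref{eq:gaplow}, $\inf_{B_s(z)}G_s\to\infty$. Along a sequence $s\to0$, Egorov's theorem makes this uniform in $z$ on a compact set $E$ with $|D^su|(E)>0$. The derivative of a $BV$ function vanishes on $\mathcal H^{d-1}$-null sets \cite[Lemma 3.76]{AFP}, so $\mathcal H^{d-1}(E)>0$. A maximal $2s$-separated subset of $E$ then has at least $cs^{1-d}$ points, and the $s$-neighborhood of $E$ has volume at least $cs$. Thus $s^{-1}\int G_s\to\infty$, contradicting \eqref{eq:gap}.

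Proof of (ii): Write $f=Af_0$. Let the normal $\nu$ point into $B^+$, and let $\tau=\sign\nu$ coordinatewise, with $\sign0=0$. Then $\tau\cdot\nu=|\nu|_1$. As $\tau$ has a zero coordinate, $|\tau\cdot p|\le|p|_1-\min_k|p_k|$. So \eqref{eq:key} implies
\begin{equation}\label{eq:aligned}
\sigma_\theta(p)\ge|\tau\cdot p|-C\theta\qquad(p\in\R^d).
\end{equation}
Choose $0\le\zeta\in C_c^\infty(B)$ with $\zeta=1$ on $\Gamma'$. For small $s>0$, the diffeomorphism $\Phi_s(z)=z+s\zeta(z)\tau$ maps $B^+$ onto $B^+\setminus L_s$, where
\[
L_s=\{z+h\tau:z\in\Gamma,\ 0<h\le s\zeta(z)\}.
\]
The volume element on this layer is $|\nu|_1\,dh\,d\mathcal H^{d-1}$. Let $\tilde u=u\circ\Phi_s$ on $B^+$, and $\tilde u=u$ elsewhere.

Slicing along lines parallel to $\tau$ shows that the cost of the jump on $\Gamma$ increases by at most
\[
|\nu|_1\int_\Gamma|\tilde u^+-u^+|\le|\tau\cdot Du|(L_s)\le\sigma_\theta(Du)(L_s)+C\theta s,
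\]
where we used \eqref{eq:aligned}. Since $\sigma_\theta$ is Lipschitz and vanishes at zero, a change of variables gives
\[
\sigma_\theta(D\tilde u)(B^+)\le\sigma_\theta(Du)(B^+\setminus L_s)+Cs|Du|(B).
\]
Thus $R_\theta(\tilde u)\le R_\theta(u)+Cs(\theta+|Du|(B))$. Because $f$ is constant on $B^+$, we also have
\[
\|\tilde u-f\|^2\le(1+Cs)\|u-f\|^2-\int_{L_s}|u-Ac^+|^2 .
\]
Use the minimality of $u$, divide by $s$, and let $s\to0$. This yields
\[
\int_\Gamma\zeta\,|u^+-Ac^+|^2\le C\big(\alpha\theta+\|u-f\|^2+\alpha|Du|(B)\big).
\]
Comparison of $u$ with $f$ gives $\frac12\|u-f\|^2+\alpha R_\theta(u)\le\alpha AR_0(f_0)$, and \eqref{eq:key} gives $|Du|(\T^d)\le2R_\theta(u)+C\theta$. The right side is therefore at most $C(1+A)$. The same argument applies to $B^-$.
\end{proof}

\subsection{Staircasing}
Absence of staircasing on each grid need not pass to the limit: for $\theta=0$ the limit is the ROF estimate. For $0<\theta<\infty$, flat regions come only from the data.

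\begin{prop}[No staircasing]\label{prop:stair}
Let $u$ be the restoration of $f\in L^2$. If $u$ is constant on an open set, then $u=f$ almost everywhere on that set. If $f\in H^1$, then $u\in H^1$ and $u=f$ almost everywhere on $\{\nabla u=0\}$.
\end{prop}
\begin{proof}
Theorem~\ref{thm:sigma}(i) gives $\sigma(p)\le C|p|_2^2$. A smooth variation supported where $u$ is constant thus changes $R_\theta$ only to second order, which proves the first claim.

Let $f\in H^1$. The proximal map $f\mapsto u$ is nonexpansive and commutes with translations, so $u\in H^1$. The Euler--Lagrange equation is $u-f=\alpha\dv\tau$, with $\tau=\nabla\sigma(\nabla u/\theta)$. Write $\delta_hv=v(\cdot+h)-v$. A Lipschitz gradient of a convex function is cocoercive, so
\[
c\,\alpha\theta\|\delta_h\tau\|^2\le\alpha\langle\delta_h\tau,\nabla\delta_hu\rangle=\langle\delta_hu,\delta_hf-\delta_hu\rangle\le\|\delta_hf\|^2 .
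\]
Hence $\tau\in H^1$. On $\{\nabla u=0\}$ we have $\tau=0$, so $\dv\tau=0$ almost everywhere there.
\end{proof}

\section{Conclusion}
Consider a bounded image and a nondegenerate scaling. The limit of the total variation posterior mean can have an oblique edge only if $t_N\eps_N\to0$, and it then coincides with the limit of the MAP estimate. It has no edges if $t_N\eps_N\to\infty$. Between these cases it avoids staircasing and, for $d\ge2$, keeps strong aligned edges.

The criterion for edges reflects the anisotropic discretization used in \cite{DL}. We have not treated isotropic discretizations, other boundary conditions or indirect measurements. We also do not know $\sigma$ or $a$ in closed form when $d\ge2$.

\appendix

\section{The posterior mean as an average of linear filters}\label{app:mix}

We drop the index $N$ from the parameters and put $m^2=\eps/t$. Then
\begin{equation}\label{eq:scales}
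N^2m^2=\frac{\theta_N}{\lambda_N(1+\theta_N)},\qquad \frac{N^2m^2}{t\eps}=\frac{N^2}{t^2}\le\frac1{\lambda_N^2}.
\end{equation}
For a positive edge field $r$ on $T_N$, let $\mathcal L_r=\nabla^*r^{-2}\nabla$ and $A_r=(I+m^{-2}\mathcal L_r)^{-1}$. The matrix $A_r$ is symmetric and, by the maximum principle, doubly stochastic. The vector $A_rx$ is the minimizer in
\[
\cE_r(x)=\min_v\Big\{\frac12\|v-x\|^2+\frac1{2m^2n}\sum_er_e^{-2}|\nabla_ev|^2\Big\}.
\]
Put $\gamma=n/(t\eps)$, and let $\Pp^x$, with expectation $\E^x$, be the law of $r$ with density proportional to
\begin{equation}\label{eq:Px}
\det(m^2+\mathcal L_r)^{-1/2}\exp\big(-\gamma\,\cE_r(x)-|r|_2^2/2\big).
\end{equation}

\begin{lem}\label{lem:mix}
We have $u_{PM}=\E^x[A_r]\,x$ and $F_N(x)=-\gamma^{-1}\log\E^0e^{-\gamma\cE_r(x)}$. Moreover, $\E^0r_e^2\le2$ and
\begin{equation}\label{eq:BV}
R_0(u_{PM})^2\le\|x\|^2\Big(\frac{d+1}{\lambda_N}+\frac{\|x\|^2}{\lambda_N^2}\Big).
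\end{equation}
\end{lem}
\begin{proof}
The posterior density of $\varphi=y/\eps$ is proportional to $\exp(-\frac{m^2}2|\varphi-x/\eps|_2^2-\TV(\varphi))$. On each edge insert the identity
\begin{equation}\label{eq:mixture}
e^{-|z|}=\sqrt{2/\pi}\int_0^\infty e^{-z^2/(2r^2)-r^2/2}\,dr .
\end{equation}
Given $r$, the vector $y$ is Gaussian with mean $A_rx$. Integrating it out gives \eqref{eq:Px} and the two formulas.

Given $\varphi$, the mean of $r_e^2$ is $1+|\nabla_e\varphi|$. Integration by parts gives $\E[\TV(\varphi)+m^2\varphi\cdot(\varphi-x/\eps)]=n$. Since $\varphi\cdot(\varphi-x/\eps)\ge-|x|_2^2/\eps^2$,
\[
\E^x|r|_2^2\le n\big(d+1+\|x\|^2/(t\eps)\big).
\]
For $x=0$, symmetry among the $dn$ edges gives $\E^0r_e^2\le2$. Finally, $\sum_er_e^{-2}|\nabla_eA_rx|^2\le m^2n\|x\|^2$, and $R_0(y)=(N/n)\TV(y)$ for every image $y$. The Cauchy--Schwarz inequality and \eqref{eq:scales} now give \eqref{eq:BV}.
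\end{proof}

Call a law of $r$ \emph{monotone} if its density is $e^{-|r|_2^2/2}$ times a function that is nondecreasing in each $r_e$. Every $\Pp^x$ is monotone, because the determinant and $\cE_r(x)$ are nonincreasing in $r$. Call an edge \emph{open} if $r_e<1/(4d)$. Let $\kappa_e$ be one plus the sum, over the endpoints of $e$, of the length of the longest open self-avoiding path starting there. Choose one vertex in each open cluster, and let $\pi$ map every vertex to the chosen vertex of its cluster.

\begin{lem}\label{lem:perc}
Under a monotone law, each moment of $\kappa_e$ is bounded by a constant depending only on its order and on $d$. If $|\nabla_eV|\le M$ for all $e$, then $|V\circ\pi-V|\le M\kappa_e$ at the endpoints of $e$, and
\[
r_e^{-1}|\nabla_e(V\circ\pi)|\le4dM\kappa_e .
\]
\end{lem}
\begin{proof}
Given the other coordinates, $r_e$ stochastically dominates the absolute value of a standard Gaussian. So $e$ is open with conditional probability at most $1/(4d)$. An open self-avoiding path of length $k$ starts at a given vertex with probability at most $(2d)^k(4d)^{-k}=2^{-k}$. For the last bound, $\nabla_e(V\circ\pi)$ vanishes on open edges and is at most $M\kappa_e$ in absolute value on the others.
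\end{proof}

\begin{lem}\label{lem:conc}
If $X(r)$ is $1$-Lipschitz for $|\cdot|_2$ and has median $\mu$ under $\Pp^0$, then $\Pp^0(|X-\mu|\ge s)\le4e^{-s^2/2}$.
\end{lem}
\begin{proof}
By the Cauchy--Binet formula, $\det(m^2+\mathcal L_r)$ is a polynomial in the variables $r_e^{-2}$ with nonnegative coefficients. Its logarithm is therefore convex in $\xi=(\log r_e)_e$, as in \cite{BrS}. The density $q$ of $\xi$ consequently satisfies
\[
q\big((\xi+\xi')/2\big)\ge\sqrt{q(\xi)q(\xi')}\;e^{|r-r'|_2^2/4}.
\]
Following Maurey \cite{Ma}, apply the Pr\'ekopa--Leindler inequality. It gives $\Pp^0(E)\Pp^0(E')\le e^{-\operatorname{dist}(E,E')^2/2}$ for Borel sets $E,E'$ of values of $r$. Apply this to level sets of $X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sigma}(i) and (ii)}\label{app:sigma}

Put $\bar\sigma(p)=\limsup_L(-L^{-d}\log Z_L(p))$. For $\tau\in(-1,1)^d$ put
\[
W_L(\tau)=\int\exp\Big(-\sum_{e\in Q_L}\big(|\nabla_e\varphi|-\tau_e\nabla_e\varphi\big)\Big)d\varphi .
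\]

We shall use a \emph{block inequality}. Let a connected graph with edge potentials $U_e(z)\ge c|z|$ be partitioned into $M$ connected blocks. Then its partition function is at most $(2/c)^{M-1}$ times the product of the partition functions of the blocks. To see this, keep the edges inside blocks and $M-1$ edges that join the blocks in a tree, and integrate over the relative heights of the blocks.

Single-vertex blocks give $Z_L,W_L\le e^{CL^d}$. Restricting the field to $[0,1]$ gives $Z_L,W_L\ge e^{-CL^d}$. Cubes of side $\ell$, with the leftover vertices as single blocks, give
\[
\limsup_LL^{-d}\log W_L\le\ell^{-d}(\log W_\ell+C).
\]
Hence $\Psi(\tau)=\lim_LL^{-d}\log W_L(\tau)$ exists. It is finite and convex, and the convergence is locally uniform.

More generally, let $b$ and $\tau$ be continuous on $[0,1]^d$, with $b>|\tau|_\infty$. Then
\begin{equation}\label{eq:varying}
\limsup_L\frac1{L^d}\log\int e^{-\sum_{e\in Q_L}(b_e|\nabla_e\varphi|-\tau_e\nabla_e\varphi)}d\varphi\le\int_{[0,1]^d}\big(\Psi(\tau/b)-\log b\big).
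\end{equation}
Indeed, fix $\ell$ and a small $\eta>0$. For large $L$, the potentials in each $\ell$-cube are bounded below by those with the constant coefficients $b-\eta$ and $\tau$, evaluated at its corner. Apply the block inequality and rescale the field in each cube by $b-\eta$. Then let $L\to\infty$, $\ell\to\infty$ and $\eta\to0$, in this order.

\begin{lem}\label{lem:duality}
The limit superior defining $\bar\sigma$ is a limit, and $\bar\sigma^*=\Psi$ on $(-1,1)^d$. Consequently $\sigma=\bar\sigma-\bar\sigma(0)$, and $\sigma^*=\Psi-\Psi(0)$ on $(-1,1)^d$.
\end{lem}
\begin{proof}
The function $\bar\sigma$ is even and $1$-Lipschitz for $|\cdot|_1$. It is convex by Pr\'ekopa's theorem. For constant $\tau$ we have $\sum_{e\in T_L}\tau_e(\nabla_e\psi+p_e)=L^d\tau\cdot p$. Subtract this from the energy and discard the edges of $T_L$ that are not in $Q_L$. We obtain
\begin{equation}\label{eq:easy}
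Z_L(p)\le e^{-L^d\tau\cdot p}\,W_L(\tau),
\end{equation}
so $\bar\sigma^*\le\Psi$.

Now let $\Psi$ be differentiable at $\tau$, and put $p=\nabla\Psi(\tau)$. Draw $\varphi$ from the probability law normalized by $W_L(\tau)$. Let $\psi(i)=\varphi(i)-p\cdot i$, shifted to have zero average. For continuous $g$, \eqref{eq:varying} gives
\[
\limsup_LL^{-d}\log\E e^{s\sum g_e\nabla_e\varphi}\le\int\big(\Psi(\tau+sg)-\Psi(\tau)\big)=s\,p\cdot\int g+o(s)
\]
as $s\to0$. By Chernoff's bound, $L^{-d}\sum g_e\nabla_e\psi\to0$ in probability. Next take $b=1-\frac12(1-|\tau|_\infty)\chi$ in \eqref{eq:varying}, with $\chi$ continuous and $0\le\chi\le1$. In the same way, with probability tending to one,
\begin{equation}\label{eq:strip}
L^{-d}\sum_e\chi_e|\nabla_e\psi|\le C\int\chi+o(1),
\end{equation}
where $C$ does not depend on $\chi$. Lemma~\ref{lem:flat} yields $\sum_i|\psi(i)|=o(L^{d+1})$ in probability. Summation along segments perpendicular to the faces gives, for small $\eta>0$,
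\[
\sum_{i\in\partial Q_L}|\psi(i)|\le\frac C{\eta L}\sum_{i\in Q_L}|\psi(i)|+C\sum_{\operatorname{dist}(e,\partial Q_L)\le\eta L}|\nabla_e\psi| .
\]
By \eqref{eq:strip}, and since $\eta$ is arbitrary, the left side is $o(L^d)$ in probability. Thus the additional edges of $T_L$ cost $o(L^d)$. On an event of probability at least $1/2$, we have
\[
\sum_{e\in T_L}|\nabla_e\psi+p_e|\le\sum_{e\in Q_L}\big(|\nabla_e\varphi|-\tau_e\nabla_e\varphi\big)+L^d\tau\cdot p+o(L^d).
\]
Integrating over this event gives $\bar\sigma(p)\le\tau\cdot p-\Psi(\tau)$. Hence $\bar\sigma^*=\Psi$ on a dense subset of the open cube, and on the whole open cube by continuity.

Since $\bar\sigma^*=\infty$ outside the closed cube, $\bar\sigma(p)=\sup_{|\tau|_\infty<1}(\tau\cdot p-\Psi(\tau))$. By \eqref{eq:easy}, this is at most the corresponding limit inferior, so the limit exists. Finally, $\Psi(0)=-\min\bar\sigma=-\bar\sigma(0)$.
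\end{proof}

Proof of (i): Only the regularity of $\nabla\sigma$ remains. Let $q_r(p)=\min_\psi\sum_{e\in T_L}r_e^{-2}(\nabla_e\psi+p_e)^2$, which is a quadratic form in $p$. By \eqref{eq:mixture},
\[
Z_L(p)=c_L\int D(r)^{-1/2}e^{-q_r(p)/2-|r|_2^2/2}\,dr,
\]
where $D(r)$ is the determinant of $\mathcal L_r$ with one row and the same column removed. The normalized integrand is a monotone law. Denote its expectation by $\E_p$. The parallelogram identity and the Cauchy--Schwarz inequality give
\[
\sqrt{Z_L(p+h)Z_L(p-h)}\ge Z_L(p)\,\E_pe^{-q_r(h)/2}.
\]
By the path estimate in Lemma~\ref{lem:perc}, with probability tending to one no open cluster winds around the torus. On that event, lift $\pi$ to $\Z^d$ and test $q_r(h)$ with the periodic function $\psi(i)=h\cdot(\pi(i)-i)$. This gives $q_r(h)\le C|h|_2^2\sum_e\kappa_e^2$. So $q_r(h)\le CL^d|h|_2^2$ with probability at least $1/2$. It follows that
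\[
0\le\sigma(p+h)+\sigma(p-h)-2\sigma(p)\le C|h|_2^2
\]
for all $p,h$. A convex function with this property has a Lipschitz gradient.

Proof of (ii): Let $\mu=\min_j|p_j|=|p_k|$. If $0\le\psi\le\mu$, no term $\nabla_e\psi+p_e$ has sign opposite to $p_e$, so the energy in \eqref{eq:sigma} equals $L^d|p|_1$. Hence $\bar\sigma(p)\le|p|_1-\log\mu$. Together with $\sigma(p)\le|p|_1$, this is the upper bound in \eqref{eq:key}.

For the lower bound, apply the block inequality to the lines parallel to $\mathbf e_k$. It gives $\Psi(\tau)\le\log(2/(1-\tau_k^2))$. Take $\tau_k=p_k/(1+\mu)$ and let $\tau_j\to\sign p_j$ for $j\ne k$. Then $\bar\sigma(p)\ge|p|_1-1-\log(2(1+\mu))$. \qed

\section{Proof of Theorem~\ref{thm:limit}, except for the linear regime}\label{app:limit}

\emph{Step 1. Compactness and degenerate scalings.} A doubly stochastic matrix preserves averages and does not increase the integral of a convex function of the image. By Lemma~\ref{lem:mix} and the de la Vall\'ee-Poussin criterion, data with uniformly integrable squares therefore have posterior means with uniformly integrable squares. If $\lambda>0$, \eqref{eq:BV} shows that these posterior means are precompact in $L^1$, and hence in $L^2$. If $\lambda=\infty$, it also shows that every limit of $u_N$ is constant, so $u_N\to\int f$.

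Let $\lambda=0$, and let $g_N$ be the samples of a smooth function. When $\theta_N\le1$, Theorem~\ref{thm:DL} gives $|\langle x_N-u_N,g_N\rangle|\le Ct/N\le C\lambda_N$. When $\theta_N\ge1$, test $\cE_r(g_N)$ with $g_N\circ\pi$. Lemma~\ref{lem:perc} and \eqref{eq:scales} give
\[
\E^{x_N}\|g_N-A_rg_N\|^2\le2\E^{x_N}\cE_r(g_N)\le C(N^{-2}+\lambda_N).
\]
Since $A_r$ is symmetric, again $\langle x_N-u_N,g_N\rangle\to0$. This proves (ii).

\emph{Step 2. Reduction to values.} Let $0<\lambda<\infty$. It suffices to prove
\begin{equation}\label{eq:values}
F_N(\Pi_Nf)\to F(f)\qquad\text{for every }f\in L^2 .
\end{equation}
Indeed, $K_N=\frac12\|\cdot\|^2-F_N$ is convex, and its $L^2$ gradient is $u_{PM}$. Similarly, $K=\frac12\|\cdot\|^2-F$ is convex, and $\nabla K(f)$ is the minimizer in \eqref{eq:limit}. By Step 1, the gradients of $K_N$ along the segments from $\Pi_Nf$ to $x_N$ lie in a compact subset of $L^2$. As $x_N-\Pi_Nf\rightharpoonup0$, we get $K_N(x_N)-K_N(\Pi_Nf)\to0$. So \eqref{eq:values} gives $K_N(x_N)\to K(f)$ for all data satisfying (A1). For $g\in L^2$, pass to the limit in
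\[
K_N(x_N+\Pi_Ng)\ge K_N(x_N)+\langle u_N,g\rangle .
\]
Every limit point of $u_N$ is a subgradient of $K$ at $f$, and therefore equals $\nabla K(f)$.

\emph{Step 3. The case $\theta=0$.} Here $t/N\to\alpha$ and $t\eps\to0$. Let $F_N^0(x)$ be the minimum of $\frac12\|y-x\|^2+(t/N)R_0(y)$ over $y\in\R^{T_N}$. Its gradient is $x-u_{MAP}$, and $F_N^0(0)=0$. Theorem~\ref{thm:DL} gives $|F_N(x)-F_N^0(x)|\le\sqrt{t\eps}\,\|x\|$. Enlarging the class of competitors to $L^2$ gives $\liminf F_N^0(\Pi_Nf)\ge F(f)$. Testing with samples of smooth functions and using \eqref{eq:dual} gives the matching upper bound.

\emph{Step 4. The lower bound for $0<\theta<\infty$.} Now $t/N\to\alpha$ and $t\eps\to\alpha\theta$. Write $x=\Pi_Nf$ and $F_N(x)=G_N(x)-G_N(0)$, where
\[
G_N(x)=-\frac{t\eps}n\log\int_{\R^n}e^{-H(\varphi)}d\varphi,\qquad H(\varphi)=\frac\gamma2\|\eps\varphi-x\|^2+\TV(\varphi).
\]
We show that $G_N(x)\to F(f)+\alpha\theta\bar\sigma(0)$. Since $F(0)=0$, this implies \eqref{eq:values}.

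Let $\tau:\T^d\to(-1,1)^d$ be smooth, and let $w=t\nabla^*\tau$. Then $w\to-\alpha\dv\tau$ uniformly, and
\[
H(\varphi)=\sum_e\big(|\nabla_e\varphi|-\tau_e\nabla_e\varphi\big)+\frac\gamma2\|\eps\varphi-x+w\|^2+\gamma\Big(\langle w,x\rangle-\frac12\|w\|^2\Big).
\]
Integrating the middle term over the additive constant in $\varphi$ contributes a factor of at most $\sqrt{2\pi t/(n\eps)}=e^{o(n)}$. Discard the edges outside $Q_N$ and apply \eqref{eq:varying}:
\[
\liminf G_N(x)\ge-\alpha\langle f,\dv\tau\rangle-\frac{\alpha^2}2\|\dv\tau\|^2-\alpha\theta\int\Psi(\tau).
\]
Since $\sigma_\theta^*=\theta(\Psi+\bar\sigma(0))$, formula \eqref{eq:dual} gives the desired lower bound.

\emph{Step 5. The upper bound for $0<\theta<\infty$.} For each $p$ there are bounded sets $\mathcal A_L(p)\subset\R^{Q_L}$ with two properties. Any two members differ by at most $1$ at each boundary vertex, and
\begin{equation}\label{eq:tile}
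\int_{\mathcal A_L(p)}e^{-\sum_{e\in T_L}|\nabla_e\psi+p_e|}d\psi\ge Z_L(p)\,e^{-o(L^d)},
\end{equation}
where all $L^d$ coordinates are integrated. To construct them, restrict $\psi(0)$ to $[0,1]$, so that the total integral is $Z_L(p)$. Under the normalized law, convexity and integration by parts bound the mean energy by $L^d(|p|_1+1)$. So at least half the mass has $|\psi|_\infty\le CL^d$. The boundary values of these fields are covered by $\exp(O(L^{d-1}\log L))$ unit cubes. Keep the cube carrying the most mass.

Fix a smooth $v$ and $\eta>0$. Partition $\T^d$ into finitely many cubes, on each of which $\nabla v/\theta$ is within $\eta$ of a constant $p$. Tile the pixels of each cube by blocks of a fixed side $L$, leaving $O(N^{d-1})$ pixels uncovered. Restrict the integral defining $G_N$ to fields
\[
\varphi(i)=v(i/N)/\eps+\psi(i),
\]
where $\psi\in\mathcal A_L(p)$ on each block and $\psi\in[0,1]$ at uncovered pixels. Since $\psi$ is bounded independently of $N$, we have $\|\eps\varphi-x\|\to\|v-f\|$ uniformly over these fields.

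Replacing the gradient of $v(i/N)/\eps$ by $p$ changes $\TV(\varphi)$ by at most $C\eta n+o(n)$. After this replacement, an edge joining two blocks of the same cube costs at most $1$ more than the corresponding periodic edge of the first block. The $O(N^{d-1})$ other edges outside blocks each have bounded cost. Multiplying \eqref{eq:tile} over the blocks, we obtain
\[
\limsup_NG_N(x)\le\frac12\|v-f\|^2+\alpha\theta\int\bar\sigma(\nabla v/\theta)+C\eta+o_{L\to\infty}(1).
\]
Let $L\to\infty$ and $\eta\to0$, and use \eqref{eq:dual}. This proves Theorem~\ref{thm:limit}(i) for $\theta<\infty$. \qed

\section{The linear regime and proof of Theorem~\ref{thm:sigma}(iii)}\label{app:linear}

Let $\theta=\infty$ and $0<\lambda<\infty$. Then $(Nm)^{-2}\to\lambda$ and $\gamma=o(n)$. We prove \eqref{eq:values}, writing $x=\Pi_Nf$. All probabilities and expectations refer to $\Pp^0$. This law depends only on $N$ and $m$, and it is invariant under the symmetries of $T_N$.

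\emph{Step 1. A subadditive quantity.} Let $Q$ be a cube in $T_N$, or $T_N$ itself. For an edge field $g$ on $Q$, define
\[
B_Q(g)=\max_v\sum_{e\in Q}\big(2g_e\nabla_ev-r_e^{-2}|\nabla_ev|^2\big)
=\min\Big\{\sum_{e\in Q}r_e^2I_e^2:\nabla^*I=\nabla^*g\text{ in }Q\Big\}.
\]
The second expression is the quadratic dual of the first. Thus $B_Q$ is a nonnegative quadratic form, and $B_Q(g)\le\sum r_e^2g_e^2$. For a cube of side $k$ and a constant vector $j$, symmetry gives $\E B_Q(j)=k^d\beta_{k,N}|j|_2^2$ with $0\le\beta_{k,N}\le2$. From any given subsequence, extract a further one along which $\beta_{k,N}\to\beta_k$ for every $k$.

If $Q$ has side $M$, tile it as far as possible by cubes $Q'$ of side $k$. The first expression for $B_Q$ gives
\begin{equation}\label{eq:X}
M^{-d}B_Q(g)\le X^2,\qquad X^2:=M^{-d}\Big(\sum_{Q'}B_{Q'}(g)+\sum_{\text{other }e}r_e^2g_e^2\Big).
\end{equation}
The minimizing current in $Q'$ is $I=r^{-2}\nabla v$. It has no directed cycle, so $|I_e|\le\sum_{e'\in Q'}|g_{e'}|$. We may therefore restrict the minimum to currents obeying this bound. Consequently $X$ is a $C_{k,g}M^{-d/2}$-Lipschitz function of $r$, and Lemma~\ref{lem:conc} applies.

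Suppose $g$ is sampled at scale $M$ from a continuous vector field. Freezing it in each $Q'$ and using $\E r_e^2\le2$, we find, as $N,M\to\infty$,
\begin{equation}\label{eq:EX}
\E X^2\le\beta_k\int|g|_2^2+\frac{C_g}k+o(1).
\end{equation}
For constant $g$ this gives $\limsup_\ell\beta_\ell\le\beta_k+C/k$. Hence $\beta=\lim_k\beta_k$ exists.

\emph{Step 2. The lower bound.} Let $g$ be a smooth vector field on $\T^d$, and let $w=(m^2N)^{-1}\nabla^*g$. Then $w\to-\lambda\dv g$. Testing $B_{T_N}(g)$ with $Nv$ and then minimizing over $v$ gives
\[
\cE_r(x)\ge\langle w,x\rangle-\frac12\|w\|^2-\frac{B_{T_N}(g)}{2N^2m^2n}.
\]
Define the finite, nonnegative number
\[
\tilde F=\sup_g\Big\{-\lambda\langle f,\dv g\rangle-\frac{\lambda^2}2\|\dv g\|^2-\frac{\lambda\beta}2\|g\|^2\Big\}.
\]
Given $\eta>0$, choose a nearly optimal $g$ and then a large $k$. By \eqref{eq:X}, \eqref{eq:EX} and Lemma~\ref{lem:conc},
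\begin{equation}\label{eq:LD}
\Pp\big(\cE_r(x)<\tilde F-\eta\big)\le Ce^{-cn}.
\end{equation}
Since $\cE_r\ge0$, it follows that
\[
\E e^{-\gamma\cE_r(x)}\le e^{-\gamma(\tilde F-\eta)}\big(1+Ce^{-cn}(e^{\gamma\tilde F}-1)\big).
\]
Lemma~\ref{lem:mix} gives $F_N(x)\ge\tilde F-\eta-C\tilde Fe^{\gamma\tilde F-cn}$. As $\gamma=o(n)$, we conclude that $\liminf F_N(x)\ge\tilde F$.

We claim that $\beta>0$. Otherwise $\tilde F=\frac12\|f\|^2$ for every smooth $f\ne0$ with zero average. Testing $\cE_r(x)$ with $s\,x\circ\pi$ gives $\limsup\E\cE_r(x)\le\frac12(1-s)^2\|f\|^2+Cs^2$. For small $s>0$ this contradicts \eqref{eq:LD}. Put $a=1/\beta$. A Fourier series computation gives
\begin{equation}\label{eq:tik}
\tilde F=\inf_{v\in C^\infty}\Big\{\frac12\|v-f\|^2+\frac{\lambda a}2\int|\nabla v|_2^2\Big\}.
\end{equation}

\emph{Step 3. Maximizers on large cubes are nearly affine.} In Steps 3 and 4 we let $N\to\infty$ and then $\ell\to\infty$. Let $Q$ have side $\ell$, and let $v_Q$ be a maximizer for $B_Q(j)$, with $j$ constant. Then $\sum_{e\in Q}r_e^{-2}|\nabla_ev_Q|^2=B_Q(j)$.

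For fixed $k$, the variance of $X$ in \eqref{eq:X} is $O(\ell^{-d})$. Using \eqref{eq:EX} and then letting $k\to\infty$, we get
\[
\E\Big(\ell^{-d}B_Q(g)-\beta\int|g|_2^2\Big)_+\to0
\]
for every continuous $g$. For $g=j$ the expectation of the expression in parentheses also tends to zero. So $\ell^{-d}B_Q(j)\to\beta|j|_2^2$ in $L^1$. Now
\[
2s\sum_{e\in Q}g_e\nabla_ev_Q\le B_Q(j+sg)-B_Q(j).
\]
Taking small $s$ of both signs shows that $\ell^{-d}\sum g_e\nabla_ev_Q\to\beta j\cdot\int g$ in probability. The Cauchy--Schwarz inequality gives $\E\sum|\nabla_ev_Q|\le C\ell^d$. By Lemma~\ref{lem:flat}, for a suitable additive constant in $v_Q$,
\begin{equation}\label{eq:affine}
\ell^{-d-1}\sum_{i\in Q}|v_Q(i)-\beta j\cdot i|\to0\quad\text{in probability}.
\end{equation}
By stationarity and linearity, this is uniform in the position of $Q$ and in bounded $j$.

\emph{Step 4. The upper bound.} Jensen's inequality gives $F_N(x)\le\E\cE_r(x)$. We construct a competitor for $\cE_r(x)$. Fix a smooth $v$ and a small $\eta>0$, and put $V(i)=Nv(i/N)$. Tile $T_N$ as far as possible by cubes $Q$ of side $\ell$. In each cube let $j_Q=a\nabla v$, evaluated at its corner, and take the corresponding $v_Q$. Set $h=v_Q-V\circ\pi$ on $Q$, and $h=0$ at uncovered vertices.

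On $Q$, the function $V$ is affine with slope $\beta j_Q$, up to an error $O(\ell^2/N)$. By \eqref{eq:affine} and Lemma~\ref{lem:perc}, we can choose the additive constants so that the expected fraction of vertices with $|h|>\eta^2\ell$ tends to zero. Let $\bar h$ be the truncation of $h$ to $[-\eta^2\ell,\eta^2\ell]$.

Let $\chi:T_N\to[0,1]$ vanish at uncovered vertices and on the boundaries of the cubes, equal $1$ at distance at least $\eta\ell$ from these vertices, and satisfy $|\nabla_e\chi|\le1/(\eta\ell)$. Let $\tilde\chi(i)$ be the minimum of $\chi$ over the open cluster of $i$. Lemma~\ref{lem:perc} applies to $\tilde\chi$, with the minimizing vertices as the chosen ones. Define
\[
U=V\circ\pi+\tilde\chi\,\bar h .
\]
For an edge $e=(i,i')$ inside a cube $Q$,
\[
\nabla_eU=c_e\nabla_ev_Q+(1-c_e)\nabla_e(V\circ\pi)+\bar h(i')\nabla_e\tilde\chi
\]
for some $c_e\in[0,1]$. We can take $c_e=1$ if $\tilde\chi(i)=1$ and $h$ is not truncated at either endpoint. On all other edges $\nabla_eU=\nabla_e(V\circ\pi)$, and we put $c_e=0$. The expected fraction of edges with $c_e\ne1$ is $O(\eta)+o(1)$. The triangle inequality and Lemma~\ref{lem:perc} give
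\[
\Big(\frac1n\E\sum_er_e^{-2}|\nabla_eU|^2\Big)^{1/2}\le\Big(\frac1n\sum_Q\E B_Q(j_Q)\Big)^{1/2}+C\Big(\frac1n\E\sum_e\kappa_e^2(\mathbf 1_{c_e\ne1}+\eta^2)\Big)^{1/2}.
\]
The first term on the right tends to $(a\int|\nabla v|_2^2)^{1/2}$. The second is $O(\eta^{1/4})+o(1)$, because $\E\kappa_e^4\le C$. Also $\E\|U/N-v\|^2\to0$. Test $\cE_r(x)$ with $U/N$, let $\eta\to0$, and use \eqref{eq:tik}. Together with Step 2, this proves $F_N(\Pi_Nf)\to\tilde F$ along the chosen subsequence.

\emph{Step 5. Identification of $a$.} It remains to show that $a$ depends only on $d$. Keep the subsequence and the values of $m$ fixed. For $\vartheta>0$, consider the new parameters $\eps'=\vartheta/N$ and $t'=\eps'/m^2$, which give the same law $\Pp^0$. For fixed $\vartheta$, Appendix~\ref{app:limit} shows that the corresponding values converge to
\[
F^\vartheta(f)=\min_u\big\{\tfrac12\|u-f\|^2+\lambda\vartheta R_\vartheta(u)\big\}.
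\]
Steps 1--4 show that they converge to $\tilde F$ for every sequence $\vartheta_N\to\infty$. A diagonal argument therefore gives $F^\vartheta(f)\to\tilde F$ as $\vartheta\to\infty$.

The functional $\vartheta R_\vartheta$ has integrand $q_\vartheta(p)=\vartheta^2\sigma(p/\vartheta)$. These integrands are even and convex, and they lie between $0$ and $C|p|_2^2$. Let $q$ be a locally uniform limit along a sequence $\vartheta\to\infty$. Put $J(u)=\sup_\rho\int q(\nabla(\rho*u))$, where $\rho$ ranges over smooth probability kernels. This functional is convex and lower semicontinuous on $L^2$, and it equals $\int q(\nabla u)$ for Lipschitz $u$. Along that sequence,
\[
F^\vartheta(f)\to\min_u\big\{\tfrac12\|u-f\|^2+\lambda J(u)\big\}.
\]
The upper bound follows by using smooth competitors. For the lower bound, take a weak limit $u$ of the minimizers $u_\vartheta$. Then $\nabla(\rho*u_\vartheta)\to\nabla(\rho*u)$ uniformly, and mollification does not increase $R_\vartheta$.

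A convex lower semicontinuous functional is determined by its Moreau envelope. Comparison with \eqref{eq:tik} thus gives $J(u)=\frac a2\int|\nabla u|_2^2$. If $p$ is a real multiple of an integer vector, there is a periodic sawtooth function with gradient $\pm p$. Evaluating $J$ on it gives $q(p)=\frac a2|p|_2^2$, and this extends to all $p$ by continuity.

Hence $\vartheta^2\sigma(p/\vartheta)\to\frac a2|p|_2^2$ locally uniformly, which is Theorem~\ref{thm:sigma}(iii). In particular, $a$ is determined by $\sigma$ and does not depend on the subsequence or the parameters. So \eqref{eq:values} holds along the full sequence, and the proof of Theorem~\ref{thm:limit} is complete. \qed

\end{document}
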